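# Metropolized Hamiltonian Monte Carlo from a cold start: Benefits of a jittered step size

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Dwivedi, Wainwright and Yu bounded the mixing time of Metropolized leapfrog Hamiltonian Monte Carlo (HMC) for smooth isoperimetric targets. From a cold start their bound is at least linear in the dimension $d$, and they asked whether a sublinear bound is possible. We prove one in total variation. Under weaker assumptions, we remove the additive log-warmness term from their theorem and allow trajectories whose length is dimension-free up to a logarithm.

For a strongly log-concave target with condition number $\kappa$ and Lipschitz Hessian, this gives $\widetilde O(\kappa d^{3/4})$ gradient evaluations from the mode or from any $e^{\widetilde O(d)}$-warm start. Drawing the step size at random once per trajectory lowers the cost to $\widetilde O(\kappa d^{3/5})$. Adding long trajectories lowers it to $\widetilde O((\kappa d)^{3/5}+\kappa^{3/4}d^{1/2})$. To our knowledge, the best earlier cold-start bound for a Metropolis-adjusted Hamiltonian chain was $\widetilde O((\kappa d)^{3/4})$. For short trajectories we show that the exponent $3/5$ is optimal, and that no fixed step size achieves an exponent below $7/10$.

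## 1 Introduction

Sampling from a density known up to normalization is a basic task in Bayesian statistics and computational physics. For smooth densities in high dimensions, a standard tool is Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011). Each iteration draws a Gaussian momentum, follows Hamilton's equations for $K$ leapfrog steps of size $\eta$, and applies a Metropolis correction. In this paper, HMC means this corrected chain.

A chain can seldom be started close to its target. The starts that are easy to compute, such as the mode or a Gaussian around it, have a density ratio to the target that is infinite or exponential in the dimension. We study the cost of HMC from such cold starts.

### 1.1 Past work on HMC

For this overview, let the target be strongly log-concave, with a Hessian whose normalized Lipschitz constant in operator norm is of order one.

Chen, Dwivedi, Wainwright and Yu (2020), henceforth CDWY, proved that HMC needs $\widetilde O(d^{11/12}\kappa)$ gradient evaluations from a warm start when $\kappa\le d^{2/3}$. Their cold-start bound is never below $d\kappa^{3/4}$.

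Warm-start bounds have since improved. The Metropolis-adjusted Langevin algorithm (MALA), which is HMC with $K=1$, needs $\widetilde O(\kappa\sqrt d)$ steps (Chewi et al., 2021; Wu et al., 2022). Chen, Gatmiry and Jiang (2023) obtained $\widetilde O(\kappa d^{1/4})$ when the Hessian is Lipschitz in Frobenius norm. Bou-Rabee (2026b) obtained $\widetilde O((\kappa d)^{3/4})$ with random integration times. Each of these bounds is multiplied by at least the logarithm of the warmness, which is of order $d$ for a cold start.

From a cold start, MALA needs $\widetilde O(\kappa d)$ steps (Lee et al., 2020), and HMC needs $\widetilde\Omega(\sqrt d)$ gradient evaluations even on Gaussians (Lee et al., 2021a). Sublinear bounds are known for a related chain, Metropolis-adjusted kinetic Langevin (Bou-Rabee and Oberdörster, 2024). The best of these is $\widetilde O((\kappa d)^{3/4})$, due to Bou-Rabee (2026a); see the comparison in Oberdörster (2026, Remark 2).

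Fewer queries suffice if an unadjusted algorithm is run first (Altschuler and Chewi, 2024; Zhang et al., 2026), or if a different sampler is used (Chen, Chewi, Lu and Zhang, 2026; OpenAI, 2026). We do not improve those oracle bounds. Like CDWY, we study the Metropolized chain run on its own.

### 1.2 Past work on mixing time dependency on initialization

Conductance bounds grow like $\log\beta$ in the warmness $\beta$ (Lovász and Simonovits, 1993). Profile methods replace this factor by $\log\log\beta$ (Lovász and Kannan, 1999; Goel et al., 2006; CDWY). Since a conductance is at most one, they leave an additive term $\log\beta$. Lee et al. (2021b, Section 1.4) identify this term as an obstacle to mixing in $o(d)$ iterations. The last sentence of the discussion in CDWY asks whether HMC can converge in time sublinear in $d$ from a generic start.

### 1.3 Our contributions

We make three contributions.

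1. Theorem 1 strengthens the main theorem of CDWY in total variation. The term $\log\beta$ disappears, the trajectory length grows from order $d^{-1/3}$ to an inverse polylogarithm, and no gradient bound is assumed.
2. We show that jittering the step size, a common practice, gains half an order in the energy error from every starting point. The dimension exponent falls from $3/4$ to $3/5$. Theorem 3 combines this gain with long trajectories and improves on $(\kappa d)^{3/4}$ for all $\kappa$.
3. Theorem 4 gives lower bounds for short trajectories. They match our dimension exponent for jittered HMC and show that every fixed step size is polynomially slower.

| Algorithm | Upper bound | Lower bound for $\kappa=4$ |
|---|---|---|
| HMC (CDWY) | $d\kappa^{3/4}+d^{11/12}\kappa+d^{3/4}\kappa^{5/4}+d^{1/2}\kappa^{3/2}$ | |
| Adjusted kinetic Langevin (Bou-Rabee, 2026a) | $(\kappa d)^{3/4}$ | |
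| Fixed-step HMC (this paper) | $\kappa d^{3/4}$ | $d^{7/10-o(1)}$ |
| Jittered HMC (this paper) | $\kappa d^{3/5}$ | $d^{3/5-o(1)}$ |
| Jittered HMC with long moves (this paper) | $(\kappa d)^{3/5}+\kappa^{3/4}d^{1/2}$ | |

*Table 1. Gradient evaluations from a cold start, up to logarithms. The lower bounds are for short trajectories.*

**Organization.** Section 2 defines the algorithms and Section 3 states the results. Section 4 proves Theorem 1, and Section 5 lists open questions. The remaining proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive universal constants. They do not depend on the tuning constant $C_0$, which is fixed sufficiently large. The notation $\widetilde O$ hides powers of $\log(d\kappa(2+\gamma)/\epsilon)$, with $\gamma$ defined in Section 3.1. Symbols introduced inside a proof are local to it.

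## 2 Background and problem set-up

### 2.1 Markov chain basics

The target $\Pi$ has density proportional to $e^{-f}$ on $\mathbb R^d$. For a kernel $P$ that preserves $\Pi$, the mixing time is
$$\tau(\epsilon;\mu_0)=\min\{k:\ d_{\rm TV}(\mu_0P^k,\Pi)\le\epsilon\}.$$
A law $\mu_0$ is *$\beta$-warm* if $\mu_0\le\beta\Pi$. Applying $P$ preserves this property. We always take $\beta\ge e$ and $\epsilon\le1/4$.

A *cold start* is either a $\beta$-warm law with $\log\beta=\widetilde O(d)$, or a point $x_0$ with $f(x_0)\le\min f+d$. For strongly log-concave targets, this includes the mode and the $\kappa^{d/2}$-warm Gaussian start of CDWY.

### 2.2 HMC with fixed and jittered steps

Let $\mathcal H(q,p)=f(q)+|p|^2/2$. A leapfrog step of size $h$ is
$$q_{k+1}=q_k+hp_k-\tfrac{h^2}2\nabla f(q_k),\qquad p_{k+1}=p_k-\tfrac h2\big(\nabla f(q_k)+\nabla f(q_{k+1})\big).$$
Write $\Delta_k=\mathcal H(q_k,p_k)-\mathcal H(q_0,p_0)$ for the energy error.

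From the state $q_0$, HMC draws $p_0\sim\mathcal N(0,I)$ and proposes $q_K$. It accepts with probability $\min\{1,e^{-\Delta_K}\}$, and otherwise stays at $q_0$. An iteration costs $K$ gradient evaluations.

- **Fixed-step HMC** uses $h=\eta$. This is the algorithm of CDWY.
- **Jittered HMC** draws one $h$ uniformly from $[3\eta/4,\eta]$ in each iteration (cf. Neal, 2011).

Both chains preserve $\Pi$.

For Theorem 3 we also use a **long move** with a horizon $M_*$. Divide the steps $1,\dots,M_*$ into consecutive *legs*. The first leg has a uniformly random length in $\{1,\dots,K\}$. Later legs have length $K$, except that the last may be shorter. Each leg gets an independent step size, uniform on $[3\eta/4,\eta]$. Draw $M$ uniformly from $\{1,\dots,M_*\}$ and $p_0\sim\mathcal N(0,I)$, run $M$ steps, and accept $q_M$ with probability $\min\{1,e^{-\Delta_M}\}$.

Given $M$, the law of $(h_1,\dots,h_M)$ is invariant under reversal. So the map
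$$(q_0,p_0,h_1,\dots,h_M)\mapsto(q_M,-p_M,h_M,\dots,h_1)$$
is an involution that preserves the product of Lebesgue measure and this law. Hence the long move also preserves $\Pi$.

## 3 Main results

### 3.1 Assumptions on the target distribution

Throughout, $f$ is twice continuously differentiable, with
$$\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H|x-y|.$$
We set $\gamma=L_H/L^{3/2}$ and use one of two further assumptions.

**(A)** There are $\mathfrak a\in\{0,\frac12\}$, $\psi\ge L^{-1/2}$ and $s\ge0$ such that
$$\Pi\big((S_1\cup S_2)^c\big)\ge\frac{\operatorname{dist}(S_1,S_2)}{2\psi}\,v\log^{\mathfrak a}\Big(1+\frac1v\Big)\tag{1}$$
for all disjoint measurable $S_1,S_2$ with $v:=\min\{\Pi(S_1),\Pi(S_2)\}\ge s$. We set $\kappa=L\psi^2$.

**(B)** The function $f$ is $m$-strongly convex. We set $\kappa=L/m$.

By Lemma 16 of CDWY, (B) implies (A) with $\mathfrak a=\frac12$, $\psi=m^{-1/2}$ and $s=0$.

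The main theorem of CDWY assumes (1) for the restriction of $\Pi$ to a convex set of mass at least $1-s_0$, together with a gradient bound on that set. Intersecting $S_1$ and $S_2$ with that set gives (A) with constants $4\psi$ and $s=2s_0$. Their condition $\epsilon^2\ge3\beta s_0$ then implies the condition on $s$ below.

### 3.2 Mixing time bounds for HMC

Define
$$D=C_0\Big(d+\log\frac{\kappa\beta}\epsilon\Big),\qquad n=\big\lceil C_0\log\big(\kappa D(1+\gamma)\big)\big\rceil,$$
$$N_{\rm fix}=\sqrt D+\min\{\gamma^{1/2}D^{3/4},\,D\},\qquad N_{\rm jit}=\sqrt D+\min\{\gamma^{2/5}D^{3/5},\,D^{2/3}\}.$$
Given $N$, we use the parameters
$$K=\lceil C_0n^3N\rceil,\qquad K\eta=\frac1{10\sqrt{nL}}.\tag{2}$$

**Theorem 1.** *Let $\mu_0$ be $\beta$-warm, and let (A) hold with $s\le\epsilon/(4\beta)$. Use the parameters (2), with $N\ge N_{\rm fix}$ for fixed-step HMC or $N\ge N_{\rm jit}$ for jittered HMC. Then*
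$$\tau(\epsilon;\mu_0)\le C\,\frac{\psi^2}{K^2\eta^2}\cdot\begin{cases}\log\dfrac{\log\beta}\epsilon&\text{if }\mathfrak a=\frac12,\\[2mm]\log\dfrac\beta\epsilon&\text{if }\mathfrak a=0.\end{cases}$$
*Here $\psi^2/(K\eta)^2=100n\kappa$.*

The proof is in Section 4.

For $\mathfrak a=\frac12$, the bound of CDWY is the maximum of this expression and $\log\beta$. It also requires $(K\eta)^{-2}\ge4\max\{d^{1/2}L,(dL_H)^{2/3}\}$.

Their bound is for the lazy chain in $\mathcal L_2$ distance. In that setting the term $\log\beta$ cannot be removed, because after $k$ steps the law still dominates $2^{-k}\mu_0$. Theorem 1 extends to the lazy chain in total variation, since that chain makes a binomial number of ordinary steps. It also extends to Kullback–Leibler divergence, since $\mathrm{KL}(\mu\|\Pi)\le(1+\log\beta)\,d_{\rm TV}(\mu,\Pi)$ for $\beta$-warm $\mu$.

#### 3.2.1 Strongly log-concave target

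**Corollary 2.** *Under (B), from any cold start, the number of gradient evaluations needed to reach total variation error $\epsilon$ is*
$$\widetilde O\Big(\kappa\big(\sqrt d+\min\{\gamma^{1/2}d^{3/4},d\}\big)\Big)\quad\text{for fixed-step HMC},$$
$$\widetilde O\Big(\kappa\big(\sqrt d+\min\{\gamma^{2/5}d^{3/5},d^{2/3}\}\big)\Big)\quad\text{for jittered HMC}.$$

See Appendix B for the proof. In particular, jittered HMC costs $\widetilde O(\kappa d^{2/3})$ with only logarithmic dependence on $L_H$.

Long moves improve the dependence on $\kappa$. A *round* consists of one long move with $M_*=\lceil40/(\eta\sqrt m)\rceil$, followed by $2n+1$ iterations of jittered HMC.

**Theorem 3.** *Assume (B) and $\gamma\le1$. Use (2) with $N=\kappa^{1/10}D^{3/5}+\kappa^{1/4}D^{1/2}$. From any $\beta$-warm start, the total variation error is at most $\epsilon$ after $C\log D\,\log(1/\epsilon)$ rounds. From a cold start, the number of gradient evaluations is*
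$$\widetilde O\big((\kappa d)^{3/5}+\kappa^{3/4}d^{1/2}\big).$$
*For a point start, the rounds are preceded by $\lceil\log_2(2/\epsilon)\rceil$ iterations of jittered HMC.*

See Appendix C for the proof. The condition $\gamma\le1$ can always be met by increasing $L$, and it matches the normalization in Corollary 2 of CDWY. In their regime $\kappa\le d^{2/3}$, the bound is $\widetilde O((\kappa d)^{3/5})$.

#### 3.2.2 Lower bounds

Define
$$\underline N_{\rm fix}=\sqrt d+\min\{\gamma^{2/5}d^{7/10},d^{5/6}\},\qquad\underline N_{\rm jit}=\sqrt d+\min\{\gamma^{2/5}d^{3/5},d^{2/3}\}.$$

**Theorem 4.** *Fix $\delta>0$ and let $d\ge d_0(\delta)$. Let $\gamma\ge0$, and consider fixed-step or jittered HMC with any $K,\eta$ such that $K\eta\le1/2$. There is an $f$ with minimizer $0$, with $\frac14I\preceq\nabla^2f\preceq I$ and with $\gamma$-Lipschitz Hessian, for which*
$$K\cdot\tau(1/4;\mu_0)\ge d^{-\delta}\underline N$$
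*for every $\mu_0$ supported in $\{|x|\le d^{-1/2}\}$. Here $\underline N$ is $\underline N_{\rm fix}$ or $\underline N_{\rm jit}$, respectively.*

See Appendix D for the proof. The theorem covers the mode, and also the uniform law on the ball, which is $e^{O(d\log d)}$-warm. For bounded $\kappa$ and polynomially bounded $\gamma$, it matches the jittered bound of Corollary 2 up to a factor $d^{o(1)}$. The range $K\eta\sqrt L\le1/2$ contains the parameter choices of both CDWY and Theorem 1.

### 3.3 Mixing time bounds via a Harnack inequality

Conductance arguments compare the transition laws at nearby points. To remove the term $\log\beta$, we also compare them at distant points. We use a weak form of the dimension-free Harnack inequality of Wang (1997).

**Lemma 5.** *Let $\Pi$ satisfy (1) with $\psi\ge1$ and $0<s\le1/8$. Let $R$ be a Markov kernel that preserves $\Pi$, and let $\Pi(\Omega^c)\le s/(4\psi)$. Suppose that, for some $b\ge1$,*
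$$Rg(x)\ge\tfrac12\quad\Longrightarrow\quad Rg(y)\ge b^{-1}e^{-b|x-y|^2}\tag{3}$$
*for all measurable $g:\mathbb R^d\to[0,1]$, all $x\in\Omega$, and all $y$ with $|x-y|^2\le\frac12\log(1/s)$. Then every $\beta$-warm $\mu_0$ satisfies*
$$d_{\rm TV}(\mu_0R^k,\Pi)\le2\beta s+A\,e^{-c_bk/\psi^2}.$$
*Here $c_b>0$ depends only on $b$. The constant $A$ is $10+\log\beta$ if $\mathfrak a=\frac12$, and $\sqrt\beta$ if $\mathfrak a=0$.*

See Appendix A.1 for the proof. The lemma needs neither reversibility nor laziness.

## 4 Proofs

Rescaling space, we assume $L=1$ from now on. We write $T=K\eta$.

### 4.1 Harnack and overlap bounds for HMC

Let $P$ be either kernel of Theorem 1, and set
$$R=P^{2n+1},\qquad\Omega=\{x:\ |\nabla f(x)|\le10\sqrt D\}.$$

**Lemma 6.** *Let $x\in\Omega$ and $|x-y|\le\sqrt D$. Then:*

*(a) a proposal from $x$ is rejected with probability at most $1/n$;*

*(b) $d_{\rm TV}(\delta_xR,\delta_yR)\le15|x-y|+1/n$;*

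*(c) the implication (3) holds with $b=800$.*

### 4.2 Proof of Theorem 1

We first recall that the gradient concentrates under $\Pi$ (Lee et al., 2020; Negrea, 2022). Smoothness gives
$$e^{-f(x-u)}\ge e^{-f(x)+\langle\nabla f(x),u\rangle-|u|^2/2}.$$
Integrating in $x$ yields $\mathbb E_\Pi e^{\langle\nabla f,u\rangle}\le e^{|u|^2/2}$. Averaging over $u\sim\mathcal N(0,I/2)$ then yields $\mathbb E_\Pi e^{|\nabla f|^2/4}\le2^{d/2}$. Hence $\Pi(\Omega^c)\le e^{-24D}$.

Take $s=\epsilon/(4\beta)$. Then $\Pi(\Omega^c)\le s/(4\psi)$ and $\frac12\log(1/s)\le D$. By Lemmas 5 and 6(c), the error is at most $\epsilon$ after $C\psi^2\log(2A/\epsilon)$ applications of $R$. Each application takes $2n+1\le T^{-2}$ iterations. ∎

### 4.3 Proof of Lemma 6

#### 4.3.1 Properties of the HMC proposal

The leapfrog positions satisfy
$$q_k=q_0+khp_0-\frac{kh^2}2\nabla f(q_0)-h^2\sum_{j=1}^{k-1}(k-j)\nabla f(q_j).\tag{4}$$
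The gradient weights sum to $t^2/2$, where $t=kh$. Let $\delta q_j,\delta p_j$ denote the differences between two trajectories. For $t\le1$, taking maxima in (4) gives
$$\max_{j\le k}|\delta q_j|\le2\big(|\delta q_0|+t|\delta p_0|\big),\qquad|\delta q_k-\delta q_0-t\,\delta p_0|\le t^2\big(|\delta q_0|+t|\delta p_0|\big),\tag{5}$$
$$|q_k-q_0|\le2t|p_0|+t^2|\nabla f(q_0)|.\tag{6}$$

Set $\theta=0$ for fixed steps and $\theta=\frac12$ for jittered steps, and define
$$\mathcal E(V)=\eta^2V^2+\eta^\theta\min\{\eta V^2,\ \gamma\eta^2V^3\}.$$

**Lemma 7.** *Let $K\eta\le1$. Fix $(q_0,p_0)$ and set $V=|p_0|+|\nabla f(q_0)|$. With expectations taken over $h$ only:*

*(a) $\big(\mathbb E\max_{k\le K}\Delta_k^2\big)^{1/2}\le C\mathcal E(V)$;*

*(b) for jittered steps and each $k\le K$, $\ |\mathbb E\Delta_k|\le C\eta^2V^2\log(2K)+C\gamma\eta V\mathcal E(V)$.*

See Appendix A.2 for the proof. Part (b) is used only for Theorem 3.

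#### 4.3.2 Coupling the proposals

We shift the momenta as in Bou-Rabee et al. (2020), and finish with a one-step coupling as in Bou-Rabee and Eberle (2023). We pay for the shifts by a change of measure, following Arnaudon et al. (2006). Comparing adjusted and unadjusted chains over a block follows Bou-Rabee and Oberdörster (2024). Our block has only logarithmic length, whatever the condition number.

Write $F_h(q_0,p_0)=q_K$ and $r=|x-y|$. Let $\xi_j\sim\mathcal N(0,I)$ and the step sizes $h_j$ be independent, for $0\le j\le2n$. Starting from $X_0=x$ and $Y_0=y$, define
$$X_{j+1}=F_{h_j}(X_j,\xi_j),\qquad Y_{j+1}=F_{h_j}(Y_j,\xi_j+u_j),\qquad u_j=\omega_j\frac{X_j-Y_j}T.$$
Here $\omega_j=2/(n+1-j)$ for $j<n$, $\omega_j=1$ for $n\le j<2n$, and $\omega_{2n}=0$.

*Contraction.* For $j<2n$ we have $2T^2=1/(50n)\le\omega_j/4$. Since $Kh_j\in[3T/4,T]$, (5) gives
$$|X_{j+1}-Y_{j+1}|\le\big(1-\tfrac34\omega_j+2T^2\big)|X_j-Y_j|\le\big(1-\tfrac12\omega_j\big)|X_j-Y_j|.$$
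So $|X_j-Y_j|\le r(n+1-j)/(n+1)$ for $j\le n$, and the bound halves at each of the next $n$ steps. Therefore, surely,
$$|u_j|\le\frac{2r}{nT},\qquad\sum_j|u_j|^2\le800r^2,\qquad|X_{2n}-Y_{2n}|\le2^{-n}\sqrt D.\tag{7}$$

*Rejections.* By (6), $|\nabla f(X_{j+1})|\le(1+T^2)|\nabla f(X_j)|+2T|\xi_j|$. Together with (7), this shows that at each of the $4n+2$ proposals, the quantity $V$ of Lemma 7 has $L^3$ norm at most $C\sqrt{nD}$.

The position and momentum of a proposal are independent of its step size, so Lemma 7(a) applies conditionally on them. Since $\eta\le1/(C_0n^3N)$, the definitions of $N_{\rm fix}$ and $N_{\rm jit}$ give $\mathcal E(\sqrt{nD})\le2/(C_0n^2)$. A proposal is rejected with probability at most $|\Delta_K|$. So the expected rejection probabilities of all $4n+2$ proposals sum to at most $C/(C_0n)\le1/(2n)$. In particular, (a) holds.

*The last step.* Fix $h$, set $t=Kh$, and let $|x'-y'|=\rho\le2^{-n}\sqrt D$. By (5), $F_h(y',\cdot)/t$ is the identity plus a $t^2$-Lipschitz $C^1$ map, so it is a diffeomorphism. Let
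$$\Phi=F_h(y',\cdot)^{-1}\circ F_h(x',\cdot).$$
Again by (5), $|\Phi(p)-p|\le2\rho/t$, and the trajectories from $(x',p)$ and $(y',\Phi(p))$ stay within distance $6\rho$.

Differentiate (4) in $p_0$. The Jacobians along the two trajectories have norm at most $2t$ and differ by at most $12\gamma\rho t^3$. Hence $\|\nabla\Phi-I\|\le\gamma\rho\le\frac12$. For a standard Gaussian $\xi$,
$$\mathrm{KL}(\Phi(\xi)\,\|\,\xi)=\mathbb E\Big[\frac{|\Phi(\xi)|^2-|\xi|^2}2-\log\det\nabla\Phi(\xi)\Big]\le C\big(\sqrt{nd}\,\rho+n\rho^2+d\gamma\rho\big)\le2^{-n/2}.$$
By Pinsker's inequality, the laws of $X_{2n+1}$ and $Y_{2n+1}$ are within $1/(2n)$ in total variation.

#### 4.3.3 Change of measure

Let $0\le g\le1$. Let $W$ be $g(Y_{2n+1})$ times the product of the $2n+1$ acceptance probabilities along $Y$. The Metropolized chain from $x$ follows $X$ until its first rejection. So the rejection and last-step estimates give
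$$\mathbb EW\ge Rg(x)-1/n.$$

Set
$$Z=\exp\Big(-\sum_j\langle u_j,\xi_j\rangle-\tfrac12\sum_j|u_j|^2\Big).$$
Each $u_j$ depends only on the past. Under the measure with density $Z$, the pairs $(\xi_j+u_j,h_j)$ therefore have the original joint law of the pairs $(\xi_j,h_j)$. Thus $\mathbb E[ZW]$ is the contribution to $Rg(y)$ from paths with no rejection, and $Rg(y)\ge\mathbb E[ZW]$.

By (7), $\mathbb E[-\log Z]\le400r^2$. Pinsker's inequality gives $\mathbb EW-\mathbb E[ZW]\le15r$, which proves (b).

Also by (7), $\mathbb E[Z^{-1}]\le e^{800r^2}$. If $Rg(x)\ge\frac12$, the Cauchy–Schwarz inequality gives
$$\tfrac1{16}\le(\mathbb EW)^2\le\mathbb E[ZW]\,\mathbb E[Z^{-1}]\le Rg(y)\,e^{800r^2}.$$
This proves (c). ∎

## 5 Discussion

Metropolized HMC mixes from cold starts in a sublinear number of gradient evaluations, with no unadjusted warm-up. For jittered steps and short trajectories, the worst-case dimension exponent is exactly $3/5$ when $\kappa=4$ and $\gamma=1$.

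Several questions remain open. For fixed steps and short trajectories, we place the exponent only between $7/10$ and $3/4$. Our lower bounds do not cover long trajectories or the joint dependence on $\kappa$ and $d$. They use starts near the mode, and other particular starts may be easier. Finally, our upper bounds do not improve the known dimension exponents for starts of constant warmness.

## Appendix A. Proofs of Lemmas 5 and 7

### A.1 Proof of Lemma 5

We split test functions as Lovász and Simonovits (1993) do, and use a logarithmic gauge when $\mathfrak a=\frac12$. Constants in this proof may depend on $b$.

Let $\mu_k=\mu_0R^k$. Set $\varphi(v)=1/(10+\log(1/v))$ if $\mathfrak a=\frac12$, and $\varphi(v)=\sqrt v$ if $\mathfrak a=0$. We prove by induction that, for all $0\le g\le1$,
$$|\mu_k(g)-\Pi(g)|\le2\beta s+A_k\,\varphi(\Pi(g)),\qquad A_k=A(1-c/\psi^2)^k.\tag{8}$$
The case $k=0$ follows from $\min\{1,\beta v\}\le A\varphi(v)$.

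For the inductive step, we may replace $g$ by $1-g$ and assume $0<v:=\Pi(g)\le\frac12$. Put $\ell=\log(1/v)$, $G=Rg$ and
$$G_\pm=G\pm\min\{G,1-G\}.$$
These functions take values in $[0,1]$, and $\Pi(G_\pm)=v(1\pm z)$ for some $z\in[0,1]$. Moreover,
$$\mu_{k+1}(g)=\tfrac12\mu_k(G_+)+\tfrac12\mu_k(G_-).$$

Suppose first that $v(1-z)\le2s$. Warmness gives $|\mu_k(G_-)-\Pi(G_-)|\le2\beta s$. Applying (8) to $G_+$ and using $\varphi(2v)\le\frac32\varphi(v)$ completes the step.

Now let $v(1-z)>2s$. It suffices to show that
$$\tfrac12\varphi(v(1+z))+\tfrac12\varphi(v(1-z))\le(1-c/\psi^2)\,\varphi(v).\tag{9}$$
Let $S=\{G\ge\frac12\}\cap\Omega$, and let $S^r$ be its open $r$-neighborhood, with $S^0=S$. Since $G_-\le\mathbf 1\{G\ge\frac12\}$,
$$\Pi(S)\ge v(1-z)/2\ge s.$$

*Step 1: $z\ge c\min\{1,\ell^{\mathfrak a}/\psi\}$.* We may assume $z\le\frac12$. Then $\Pi(S)\ge v/4$ and $\Pi(G<\frac12)\ge1-\Pi(G_+)\ge\frac14$.

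Let $E=\{G<\frac12\}\cap S^1$. By (3), $G\ge c$ on $E$, so $zv\ge c\,\Pi(E)$. If $\Pi(E)\ge\frac18$, we are done.

Otherwise, apply (1) to $S$ and $\{G<\frac12\}\setminus S^1$. Both sets have mass at least $\max\{s,v/4\}$, and the rest of the space lies in $E\cup\Omega^c$. Since $\Pi(\Omega^c)\le s/(4\psi)$, we obtain $\Pi(E)\ge v\ell^{\mathfrak a}/(16\psi)$. This proves Step 1.

For $\mathfrak a=0$, (9) now follows from $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$. From here on, let $\mathfrak a=\frac12$.

*Step 2: $-\log(1-z^2)\ge c\ell/\psi^2$.* Step 1 gives this when $\ell\le C\psi^2$. For larger $\ell$, take $r=\sqrt\ell/(6b\psi)$. This radius is allowed in (3), because $v>s$. By (3) and Markov's inequality,
$$\Pi(S^r)\le be^{br^2}v\le\sqrt v\le\tfrac12.$$
For $t+u\le r$, apply (1) to $S^t$ and $(S^{t+u})^c$. This gives
$$\Pi(S^{t+u})\ge\Pi(S^t)\Big(1+\frac{u\sqrt\ell}{3\psi}\Big).$$
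Iterating and letting $u\to0$, we get $\Pi(S^r)\ge\Pi(S)e^{r\sqrt\ell/(3\psi)}$. Therefore
$$1-z^2\le\frac{4\Pi(S)}v\le4b\,e^{-\ell/(36b\psi^2)},$$
which proves Step 2.

*Step 3.* Put $u=10+\ell$, $x=\log(1+z)$ and $y=\min\{u,-\log(1-z^2)\}$. Then $x\le\log2$ and $x^2\le y$. The left side of (9), divided by $\varphi(v)$, is at most
$$\frac12\Big(\frac u{u-x}+\frac u{u+x+y}\Big)=1+\frac{x^2}{u^2-x^2}-\frac{uy}{2(u+x)(u+x+y)}\le1-\frac y{10u}.$$
Since $\ell\ge\log2$, Step 2 gives $y/u\ge c/\psi^2$. This proves (9). ∎

### A.2 Proof of Lemma 7

Randomly dilating a lattice rule is known to gain half an order in numerical integration (Krieg and Novak, 2017; Ullrich, 2017). A similar gain for unadjusted HMC, with a different integrator, appears in Bou-Rabee and Marsden (2025).

We use the Carleson–Hunt theorem on the line (Grafakos, 2014, Chapter 6) in the following form. For $\phi\in L^2([0,1])$,
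$$\int_{\mathbb R}\sup_{0\le u\le1}\Big|\int_0^u\phi(t)e^{2\pi i\nu t}\,dt\Big|^2d\nu\le C\int_0^1|\phi|^2.\tag{10}$$
Summing over coordinates gives the same bound for vector-valued $\phi$.

**Part (a).** Let $(x(t),v(t))$ solve Hamilton's equations from $(q_0,p_0)$, and set $g(t)=\nabla f(x(t))$. These functions do not depend on $h$. On $[0,1]$,
$$|v|,\ |g|,\ |g'|\le CV,\qquad|g''|\le C(V+\gamma V^2)\ \text{ a.e.}$$

Let $\mathsf B_1(u)=\{u\}-\frac12$ and $\mathsf B_2(u)=\{u\}^2-\{u\}+\frac16$, where $\{u\}$ is the fractional part. Let $r_k$ be the trapezoid sum of $g$ on $[0,kh]$, with mesh $h$, minus the integral of $g$. Integration by parts gives
$$r_k=h\int_0^{kh}g'(t)\mathsf B_1(t/h)\,dt=\frac{h^2}{12}\big(g'(kh)-g'(0)\big)-\frac{h^2}2\int_0^{kh}g''(t)\mathsf B_2(t/h)\,dt.\tag{11}$$

Set $r^*=\max_{k\le K}|r_k|$ and $e_k=\max_{j\le k}|q_j-x(jh)|$. The leapfrog equations give
$$|p_k-v(kh)|\le r^*+e_k,\qquad e_{k+1}\le(1+2h)e_k+hr^*+Ch^3V.$$
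So the position and momentum errors are at most $C(r^*+h^2V)$, which is at most $CV$. The exact flow conserves $\mathcal H$, and $|\nabla\mathcal H|\le CV$ between the two trajectories. Hence
$$\max_k|\Delta_k|+Ve_K\le CV(r^*+h^2V).\tag{12}$$
For fixed steps, (a) follows by bounding the integrands in (11).

For jittered steps, expand $\mathsf B_1$ and $\mathsf B_2$ in Fourier series. They have mean zero, and their $j$th coefficients are $O(1/|j|)$. The frequency $j/h$ has density at most $4\eta/|j|$. By (10) and Minkowski's inequality, for $l=1,2$,
$$\Big(\mathbb E\sup_{u\le1}\Big|\int_0^u\phi(t)\mathsf B_l(t/h)\,dt\Big|^2\Big)^{1/2}\le C\sqrt\eta\sum_{j\ge1}j^{-3/2}\,\|\phi\|_{L^2}\le C\sqrt\eta\,\|\phi\|_{L^2}.$$
Taking $\phi=g'$ and $\phi=g''$ in (11) gives
$$\big(\mathbb E(r^*)^2\big)^{1/2}\le C\min\{\eta^{3/2}V,\ \eta^2V+\gamma\eta^{5/2}V^2\}.$$
With (12), this proves (a).

**Part (b).** Define
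$$\Gamma(x,y)=f(y)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle.$$
Expanding the kinetic energy in each step gives
$$\Delta_k=\sum_{j<k}\Gamma(q_j,q_{j+1})+\frac{h^2}8\big(|\nabla f(q_k)|^2-|\nabla f(q_0)|^2\big).\tag{13}$$
The last term is $O(\eta^2V^2)$.

We have $|\nabla\Gamma(x,y)|\le\gamma|x-y|^2$. So replacing each $q_j$ by $x(jh)$ changes the sum by at most $C\gamma\eta V^2e_K$. By (12), this has mean at most $C\gamma\eta V\mathcal E(V)$.

Let $\phi(t)=f(x(t))$, so that $\phi'=\langle g,v\rangle$ and $|\phi''|\le CV^2$. Since $x(t+h)-x(t)=\frac h2(v(t)+v(t+h))+O(h^3V)$,
$$\Gamma(x(t),x(t+h))=\phi(t+h)-\phi(t)-\tfrac h2\big(\phi'(t)+\phi'(t+h)\big)+O(h^3V^2).$$
After the replacement, the sum therefore equals
$$-h\int_0^{kh}\phi''(t)\mathsf B_1(t/h)\,dt+O(h^2V^2).$$
The function $\mathsf B_1$ has a bounded primitive. Substituting $u=t/h$ and integrating by parts gives
$$\big|\mathbb E[h\,\mathsf B_1(t/h)\mathbf 1\{t\le kh\}]\big|\le C\eta\min\{1,\eta/t\}.$$
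Integrating over $t\le K\eta$ proves (b). ∎

## Appendix B. Proof of Corollary 2

For $\beta$-warm starts, multiply the bound of Theorem 1 by $K$.

Now let $f(x_0)\le\min f+d$. Then $|\nabla f(x_0)|^2\le2d$, so $x_0\in\Omega$. By Lemma 6(a), a proposal from $x_0$ is accepted with probability at least $\frac12$.

By (5), the map $p_0\mapsto q_K$ has Jacobian determinant at least $(T/2)^d$. Bound the acceptance probability by $e^{-\Delta_K}$. The sub-probability density of an accepted proposal at $y$ is then at most
$$(2\pi)^{-d/2}(2/T)^de^{f(x_0)-f(y)}.$$
Also $\int e^{-f}\le(2\pi\kappa)^{d/2}e^{-\min f}$. So the law of the first accepted point has warmness at most $2e^d(400n\kappa)^{d/2}$.

Tune the chain with $\log\beta=C_1d\log(\kappa d(2+\gamma)/\epsilon)$. Since $n$ grows only logarithmically in $C_1$, this warmness is at most $\beta$ when $C_1$ is a large constant. It follows that $\delta_{x_0}P^j$ is within $2^{-j}$ of a $\beta$-warm law in total variation. Take $j=\lceil\log_2(2/\epsilon)\rceil$ and apply Theorem 1 with accuracy $\epsilon/2$. ∎

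## Appendix C. Proof of Theorem 3

Assume $\min f=0$, and let $\bar\Pi=\Pi\otimes\mathcal N(0,I)$. Since $N\ge N_{\rm jit}$, Lemma 6 applies. Appendix B reduces point starts to warm starts. A round costs $O(n\sqrt\kappa K)$ gradient evaluations, so it remains to bound the number of rounds.

### C.1 Entropy decay along a leapfrog path

The Wasserstein argument in this subsection is due to Mitra et al. (2026) for the exact flow, and was adapted to leapfrog by Bou-Rabee (2026a,b). We prove the version that we need, with unequal steps.

Fix steps $h_1,\dots,h_{M_*}\in[3\eta/4,\eta]$. Let $t_k=h_1+\dots+h_k$ and $S=t_{M_*}$, so $S\ge30\sqrt\kappa$. Let $x(t)$ interpolate the points $x(t_k)=q_k$ linearly. Let $t_*$ be uniform on $[t_{M-1},t_M]$, with $M$ uniform on $\{1,\dots,M_*\}$. The density of $t_*$ is at least $3/(4S)$ on $[0,S]$.

**Lemma 8.** *Suppose $(q_0,p_0)$ has a bounded density, is independent of $t_*$, and almost surely satisfies*
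$$\mathcal H(q_0,p_0)\le40D,\qquad\max_{k\le M_*}|\Delta_k|\le1/n.\tag{14}$$
*Let $G_0=\mathrm{KL}((q_0,p_0)\|\bar\Pi)$. Then $\mathrm{KL}(x(t_*)\|\Pi)\le\frac{11}{12}G_0+C/n$.*

*Proof.* Write $v=x'$, let $\rho_t$ be the density of $x(t)$, and let $\mathsf h$ denote differential entropy. Define
$$F(t)=\mathrm{KL}(\rho_t\|\Pi),\qquad G(t)=\mathrm{KL}((x(t),v(t))\|\bar\Pi),\qquad I=G-F\ge0,$$
$$w(t)=\tfrac12W_2^2(\rho_t,\Pi),\qquad\phi(t)=\mathbb Ef(x(t))-\mathbb E_\Pi f.$$

We use three standard facts (Villani, 2003).

- The optimal map $\mathcal T$ from $\rho_t$ to $\Pi$ is the gradient of a convex function.
- Its almost-everywhere derivative satisfies $\int\rho_t\log\det\nabla\mathcal T=\mathsf h(\Pi)-\mathsf h(\rho_t)$, which equals $F-\phi$.
- Talagrand's inequality gives $w\le\kappa F$.

*Between grid times.* We claim that, as distributions,
$$w''\le3I-G+\phi.\tag{15}$$
On one step, $w(t)-\frac12t^2\mathbb E|v|^2$ is an infimum of affine functions, hence concave. So it suffices to bound the almost-everywhere second derivative.

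First add independent $\mathcal N(0,\varsigma^2I_{2d})$ noise to $(x,v)$ at the start of the step. The law is then a Gaussian mixture with compactly supported mixing measure. Consequently $u=\mathbb E[v\mid x(t)]$ is smooth and Lipschitz in space, and $\Sigma=\operatorname{Cov}(v\mid x(t))$ is smooth and bounded. The flow of $u$ transports $\rho_t$. By conservation of momentum, its acceleration is $-\operatorname{div}(\rho_t\Sigma)/\rho_t$, which grows at most linearly.

Move points along this flow while keeping their images under $\mathcal T$ fixed. This gives an upper bound for $w$ that is tight at $t$. Hence
$$w''(t)\le\int|u|^2\rho_t-\int\langle x-\mathcal T,\operatorname{div}(\rho_t\Sigma)\rangle\le\mathbb E|v|^2-\int\operatorname{tr}(\Sigma\nabla\mathcal T)\,\rho_t.$$
In the second inequality we integrated by parts and dropped the singular part of the derivative of $\mathcal T$, which is positive semidefinite.

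Now use $\operatorname{tr}(\Sigma\nabla\mathcal T)\ge d+\log\det\Sigma+\log\det\nabla\mathcal T$. Since Gaussians maximize entropy for a given covariance,
$$\mathbb E|v|^2-d-\mathbb E\log\det\Sigma\le2I.$$
Thus $w''\le2I-F+\phi$, which is (15). The original density is bounded with compact support, so $w,F,G,\phi$ converge boundedly as $\varsigma\to0$. This proves (15) without the noise.

*At grid times.* At $t_k$ the velocity jumps by $-\omega_k\nabla f(q_k)$, where $\omega_k=(h_k+h_{k+1})/2$ and $h_0=0$. Keep $\mathcal T(q_k)$ fixed on both sides of $t_k$. By convexity of $f$,
$$w'(t_k+)-w'(t_k-)\le-\omega_k\mathbb E\langle q_k-\mathcal T(q_k),\nabla f(q_k)\rangle\le-\omega_k\phi(t_k).$$
At time zero, $\mathbb E|\mathbb E[p_0\mid q_0]|^2\le2(G_0-F(0))$. The same argument gives
$$w'(0+)+\omega_0\phi(0)\le\mathbb E\langle q_0-\mathcal T(q_0),p_0\rangle\le2\sqrt{\kappa F(0)(G_0-F(0))}\le\sqrt\kappa\,G_0.$$

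*Integration.* Integrate $w''$ against $S-t$. The terms in $\phi$ form the trapezoid-rule error for $(S-t)\phi(t)$. Within each step, (14) gives $|\phi'|+|\phi''|\le CD$, so this error is at most $CS^2\eta^2D\le CS^2/n$. Therefore
$$0\le w(S)\le(\kappa+S\sqrt\kappa)G_0+\int_0^S(S-t)(3I-G)\,dt+CS^2/n.\tag{16}$$

By volume preservation, $G(t)-G_0$ is the mean change of $\mathcal H$. On $(t_k,t_{k+1})$, Taylor expansion and (14) give
$$G(t)=G_0+\Big(t-\frac{t_k+t_{k+1}}2\Big)\mathbb E\langle\nabla f(q_k),p_k\rangle+O(1/n).$$
The middle term has mean zero on each step and slope $O(D)$. Hence
$$\mathbb EG(t_*)\le G_0+C/n,\qquad\int_0^S(S-t)G\,dt\ge S^2(G_0/2-C/n).$$
Since $S\ge30\sqrt\kappa$, (16) now gives $S^{-1}\int_0^SI\ge G_0/9-C/n$. So $\mathbb EI(t_*)\ge G_0/12-C/n$. Finally, convexity gives $\mathrm{KL}(x(t_*)\|\Pi)\le\mathbb EG(t_*)-\mathbb EI(t_*)$. ∎

### C.2 One round

Let $\nu$ be $e^{2D}$-warm. Draw $(q_0,p_0)\sim\nu\otimes\mathcal N(0,I)$ and the random step sizes. Let $\mathcal G$ be the event (14). We first show that $\mathbb P(\mathcal G^c)\le C/n$.

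Convexity and a dilation about the mode give $\int e^{-f/2}\le2^d\int e^{-f}$. Hence $\mathbb E_{\bar\Pi}e^{\mathcal H/2}\le2^{3d/2}$. So the first condition in (14) fails with probability at most $e^{-16D}\le1/n$.

For the second condition, condition on the length of the first leg. Stop the trajectory when a leg begins with energy above $41D$. There are at most $J=C\sqrt{\kappa n}$ legs, and each leg before stopping begins with $V\le C\sqrt D$. The choice of $N$ gives
$$\kappa^{1/4}\eta\sqrt D\le n^{-3},\qquad\kappa^{1/4}\mathcal E(\sqrt D)\le2n^{-6},\qquad\log(2K)\le Cn.$$

Split the energy error of each leg into its conditional mean and a martingale difference. Bound the means by Lemma 7(b), and the martingale by Lemma 7(a) and Doob's inequality. Lemma 7(a) also bounds the largest error within a leg. The largest stopped energy error thus has $L^2$ norm at most
$$C\sqrt J\,\mathcal E(\sqrt D)+CJ\Big(\eta^2D\log(2K)+\eta\sqrt D\,\mathcal E(\sqrt D)\Big)\le Cn^{-4}.$$
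If this error is at most $1/n$ and the initial energy is at most $40D$, no stopping occurs. So $\zeta:=\mathbb P(\mathcal G^c)\le C/n$.

Let $\nu'$ be the law of $x(t_*)$ conditioned on $\mathcal G$, and let $\nu^+=\nu'R$. This law has three properties.

*(i) One round from $\nu$ ends within $C/n$ of $\nu^+$ in total variation.* On $\mathcal G$, the long move is rejected with probability at most $1/n$. Also $q_M\in\Omega$, because $|\nabla f|^2\le2f$, and $|q_M-x(t_*)|\le C\eta\sqrt D\le C/n$. Now apply Lemma 6(b).

*(ii) The log-warmness of $\nu^+$ exceeds that of $\nu$ by at most $CD/n$.* The flow preserves volume, and on $\mathcal G$ it changes $\mathcal H$ by at most $1/n+C\eta D$. Conditioning costs a factor $1/(1-\zeta)$.

*(iii) $\mathrm{KL}(\nu^+\|\Pi)\le0.92\,\mathrm{KL}(\nu\|\Pi)+Cn^{-1/2}$.* Apply Lemma 8 conditionally on $\mathcal G$ and on the step sizes. Jensen's inequality gives $\mathbb E[\mathbf 1_{\mathcal G^c}\log(d\nu/d\Pi)]\ge\zeta\log\zeta$. By the chain rule, the average of $G_0$ is therefore at most
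$$\frac{\mathrm{KL}(\nu\|\Pi)+\zeta\log(1/\zeta)}{1-\zeta}+\log\frac1{1-\zeta}.$$
Convexity of the divergence and data processing under $R$ give (iii).

### C.3 Iterating the rounds

Start from any $e^D$-warm law, and iterate $\nu\mapsto\nu^+$ for $k=\lceil20\log D\rceil\le21n/C_0$ steps. By (ii), all iterates are $e^{2D}$-warm. By (iii), the last has divergence at most $D^{-1/2}+Cn^{-1/2}$ from $\Pi$. By (i), it is within $Ck/n$ of the true law after $k$ rounds. For large $C_0$, the true law is therefore within $1/4$ of $\Pi$.

Now let $\mu$ be $\beta$-warm, with $\rho=d_{\rm TV}(\mu,\Pi)\ge\epsilon$. The Jordan decomposition gives $\mu-\Pi=\rho(\mu^+-\mu^-)$, where $\mu^\pm$ are probability measures with warmness at most $\beta/\epsilon\le e^D$. After $k$ rounds they are within $1/2$ of each other. So every $k$ rounds halve the error, until it falls below $\epsilon$. ∎

## Appendix D. Proof of Theorem 4

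Oscillating perturbations of a Gaussian were used for MALA lower bounds by Chewi et al. (2021) and Lee et al. (2021a). Our perturbation superposes many frequencies, so that almost every step size produces a large positive energy error.

Assume $\delta<1/10$. In this appendix, constants may depend on $\delta$, and $d$ is large. Set
$$B=d^{\delta/20},\qquad N=B^{-20}\underline N.$$
We must show that $K\tau\ge N$.

Every target in the class has density at most $(2\pi)^{-d/2}$. It therefore gives mass at most $(e/4)^{d/2}$ to $\{|x|^2\le d/4\}$. In particular $\tau\ge1$, so we may assume $K<N$.

### D.1 Gaussian targets

With $\cos\vartheta=1-z/2$, define the polynomials
$$S_k(z)=\frac{\sin k\vartheta}{k\sin\vartheta},\qquad C_k(z)=\cos k\vartheta.$$
For $f=\alpha|x|^2/2$, leapfrog gives $q_k=C_k(h^2\alpha)q_0+khS_k(h^2\alpha)p_0$. If $q_0=0$, it also gives $p_k=C_k(h^2\alpha)p_0$.

Suppose $K\eta^2\le1/(BN)$, and take $\alpha=1$. Whether or not a proposal is accepted,
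$$|X_{j+1}|^2\le|X_j|^2+2T|\langle X_j,p_0\rangle|+T^2|p_0|^2.$$
So $\mathbb E|X_{j+1}|^2\le(1+1/d)\mathbb E|X_j|^2+2T^2d$. Markov's inequality gives $\tau\ge\min\{d,c/T^2\}$, and hence $K\tau\ge N$. From now on we may assume
$$K\eta^2>\frac1{BN},\qquad\text{and hence}\qquad\eta>\frac1{BN}.\tag{17}$$

It now suffices to find $f$ in the class such that
$$\mathbb P(\Delta_K<B)\le\frac K{8N}\qquad\text{when }q_0=0.\tag{18}$$
Indeed, if $|p_0|\le2\sqrt d$, then by (5), moving $q_0$ by $d^{-1/2}$ changes $\Delta_K$ by $O(1)$. So under (18), the acceptance probability is at most $K/(4N)$ throughout the starting ball. With probability at least $3/4$, the chain does not move during its first $\lfloor N/K\rfloor$ iterations.

From now on $q_0=0$. For every $f$ in the class, comparing with the constant trajectory in (5) gives
$$|q_k-khp_0|\le\tfrac14kh|p_0|.\tag{19}$$

If $\underline N\le2\sqrt d$, take the standard Gaussian again. When $|p_0|\ge\sqrt d/2$, (13) and (19) give
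$$\Delta_K=h^2|q_K|^2/8\ge c(K\eta^2)^2d\ge B.$$
So (18) holds.

We may therefore assume $\underline N>2\sqrt d$. Let $w=1$ for jittered steps and $w=d^{-1/2}$ for fixed steps. Then
$$\underline N\le2\min\{(\gamma^2d^3/w)^{1/5},(d^2/w)^{1/3}\}.$$
Set $\lambda=\eta\sqrt d$, $a=\min\{\lambda^2,\gamma\lambda^3\}$ and $Q=\sqrt{w\underline N}\ge1$. The last display and (17) give
$$Ka\ge cB^{19}Q,\qquad QN\le CB^{-20}d.\tag{20}$$

### D.2 The perturbed targets

We construct a function $\varrho$ that grows almost exactly linearly along the early part of a trajectory.

Fix an integer $M=M(\delta)$ with $B^{-2M}\le d^{-10}$. Split the coordinates into $M$ blocks $x^{(i)}$ of nearly equal size. Choose distinct $\alpha_i\in[\frac12,\frac34]$ and weights $c_i$ such that
$$\sum_ic_i=1,\qquad\sum_ic_i\alpha_i^l=0\quad(1\le l<M).$$
Let $A$ equal $\alpha_iI$ on block $i$. Take a smooth positive function $\zeta$ on $[0,M]$ with $\zeta(t)=t$ for $t\ge1/10$, and define
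$$\varrho(x)=|x|\prod_i\zeta\big(M|x^{(i)}|^2/|x|^2\big)^{c_i/2}.$$
This function is homogeneous of degree one and comparable to $|x|$. It satisfies $\|\nabla^l\varrho(x)\|\le C|x|^{1-l}$ for $l\le3$. Where all arguments of $\zeta$ exceed $1/10$, it equals $\prod_i(\sqrt M|x^{(i)}|)^{c_i}$.

Call $p_0$ *typical* if every $|p_0^{(i)}|$ is within $B$ of $\sqrt{d/M}$. This fails with probability at most $Ce^{-cB^2}$. Assume from now on that $p_0$ is typical. By (19), there is a constant $c_*\in(0,1)$ such that
$$\varrho(q_k)>2c_*k\lambda\qquad(1\le k\le K).\tag{21}$$

We take
$$f(x)=\tfrac12x^\top Ax+U(x),\qquad U=W\circ\varrho.$$
Here $W$ vanishes on $[0,c_*\lambda]$ and satisfies $|W^{(l)}|\le a'\lambda^{-l}$ for $l=1,2,3$, for some $a'\le a/B$. Then $\|\nabla^lU\|\le Ca'\lambda^{-l}$ for these $l$, so $f$ belongs to the class.

By (13), leapfrog for the quadratic part conserves $\frac12|p|^2+\frac12q^\top Aq-\frac{h^2}8|Aq|^2$. The two half-kicks by $\nabla U(q_k)$ change this quantity by $-h\langle\nabla U(q_k),p_k\rangle$. So if $\nabla U(q_K)=0$, then
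$$\Delta_K\ge U(q_K)-h\sum_{k=1}^{K-1}\langle\nabla U(q_k),p_k\rangle.\tag{22}$$

If $K\le B^3$, then $a\ge cB^{16}$ by (20). Let $W$ rise from $0$ to $B$ on $[c_*\lambda,2c_*\lambda]$ and be constant afterwards. By (21) and (22), $\Delta_K\ge B$, so (18) holds. It remains to treat $K>B^3$.

### D.3 Choosing the frequencies

Set
$$K'=K/B,\qquad\Lambda=K'\lambda,\qquad\sigma=h\varrho(p_0),\qquad\nu=\Lambda/\sigma.$$
For typical $p_0$, we have $\nu=K'(\eta/h)(1+O(B/\sqrt d))$. So $\nu$ lies in a deterministic interval of length at most $CwK$, contained in $[0.99K',1.34K']$. Let $\mathcal J$ be the set of integers within distance $B$ of this interval. Then
$$\mathcal J\subset[0.9K',1.4K'],\qquad|\mathcal J|\le C(wK+B).$$

Put $\varepsilon=K/(B^2N)$. We claim that there is a set $\mathcal M\subset\mathcal J$ such that the numbers $z_j=\varepsilon^{-1}\mathbf 1\{j\in\mathcal M\}-1$ satisfy
$$\mathbb P\big(\operatorname{dist}(\nu,\mathcal M)\le B\big)\le6B\varepsilon,\qquad\sup_t\Big|\sum_{j\in\mathcal J}z_je^{ijt}\Big|\le B^2Q.\tag{23}$$

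If $|\mathcal J|\le B^2Q$, take $\mathcal M$ empty. Otherwise $|\mathcal J|\le CwK$, so $|\mathcal J|/\varepsilon\le Q^2$ and $1/\varepsilon\le Q$. Include each $j$ in $\mathcal M$ independently with probability $\varepsilon$. By Markov's inequality, the first bound in (23) holds with probability at least $\frac12$. Bernstein's concentration inequality on a grid of $O(d)$ points bounds the supremum by $CQ\log d$ with probability at least $\frac34$. Such a grid suffices because the polynomial has degree at most $d$. This proves the claim.

Let $\chi$ be smooth, even and supported in $(-1,1)$, with $\chi(0)=1$. Let $\chi_1$ be smooth, equal to $0$ below $c_*$ and equal to $1$ above $2c_*$. Define
$$g(r)=\frac{8B}\Lambda\,\chi\Big(\frac r\Lambda\Big)\sum_{j\in\mathcal J}z_j\cos\frac{2\pi jr}\Lambda,\qquad W(r)=\chi_1\Big(\frac r\lambda\Big)\Big(\lambda|g(0)|+\int_0^rg\Big).$$
By (23) and Bernstein's inequality for derivatives of trigonometric polynomials, the bounds on $W^{(l)}$ hold with
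$$a'=CB^4Q/K.$$
By (20), $a'\le a/B$, as required. By (21), $W'(\varrho(q_k))=g(\varrho(q_k))$ for all $k\ge1$. This vanishes for $k>CK'$, and in particular for $k=K$.

### D.4 The energy error

Let $p_0$ be typical and $\operatorname{dist}(\nu,\mathcal M)>B$. By (23), this fails with probability at most $K/(8N)$. We show that $\Delta_K\ge B$.

*Step 1: an equally spaced path.* With $\hat g(y)=\int g(r)e^{-2\pi iry}dr$,
$$\hat g(y)=4B\sum_{j\in\mathcal J}z_j\big(\hat\chi(\Lambda y-j)+\hat\chi(\Lambda y+j)\big).$$
Every integer $j$ within $B$ of $\nu$ lies in $\mathcal J$ and has $z_j=-1$. Poisson summation gives $\sum_{j\in\mathbb Z}\hat\chi(\nu-j)=1$. Moreover, $\hat\chi$ decays faster than any power, and $|z_j|\le1/\varepsilon\le d$. Hence
$$\hat g(1/\sigma)=-4B+o(1),\qquad\sum_{l\ge2}|\hat g(l/\sigma)|=o(1).$$

We have $U(q_K)=\lambda|g(0)|+\frac12\hat g(0)$ and $\sigma\le2\lambda$. Poisson summation for the even function $g$ now gives
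$$U(q_K)-\sigma\sum_{k\ge1}g(k\sigma)\ge-\sum_{l\ge1}\hat g(l/\sigma)=4B-o(1).\tag{24}$$

*Step 2: the unperturbed path.* Let $(\bar q_k,\bar p_k)$ be the trajectory for $U=0$. It also satisfies (21), so only the indices $k\le CK'$ matter. For these, $kh\le C/B$.

The $l$th Taylor coefficients of $S_k$ and $C_k$ have modulus at most $k^{2l}/(2l)!$. So $\log S_k$ and $C_k/S_k-1$ are bounded and analytic on $|z|\le c/k^2$, and they vanish at $0$. Cauchy's estimates and the choice of the $c_i$ give
$$\varrho(\bar q_k)=k\sigma\prod_iS_k(h^2\alpha_i)^{c_i}=k\sigma\big(1+O(d^{-10})\big),$$
$$h\langle\nabla\varrho(\bar q_k),\bar p_k\rangle=\frac{\varrho(\bar q_k)}k\sum_ic_i\frac{C_k(h^2\alpha_i)}{S_k(h^2\alpha_i)}=\sigma\big(1+O(d^{-10})\big).$$
Since $K^2a'd^{-10}=o(1)$, it follows that
$$h\sum_k\langle\nabla U(\bar q_k),\bar p_k\rangle=\sigma\sum_{k\ge1}g(k\sigma)+o(1).\tag{25}$$

*Step 3: the true path.* For $j\in\mathcal J$ we have $|j-\nu|\le\nu/2$. Summation by parts gives, for every $l$,
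$$\Big|\sum_{k=1}^l\chi(k/\nu)\cos(2\pi jk/\nu)\Big|\le\frac{C\nu}{1+|j-\nu|}.$$
So all partial sums of $g(k\sigma)$ have modulus at most $CB\log d/(\lambda\varepsilon)\le B^2/(\lambda\varepsilon)$.

The sequence $\nabla\varrho(\bar q_k)$ has total variation $O(1)$. This holds because $\nabla\varrho$ is homogeneous of degree zero, and each $S_k(h^2\alpha_i)\in[\frac34,1]$ is monotone in $k$. A second summation by parts, together with Step 2, gives
$$r^*:=\max_l\Big|h\sum_{k\le l}\nabla U(\bar q_k)\Big|\le\frac{CB^2}{\varepsilon\sqrt d}.$$

Subtracting the leapfrog formulas for the two trajectories gives $|q_k-\bar q_k|\le2Tr^*$ and $|p_k-\bar p_k|\le2r^*$. Replacing $(\bar q_k,\bar p_k)$ by $(q_k,p_k)$ therefore changes the left side of (25) by at most
$$CT\Big(\frac{a'}{\lambda^2}\,Tr^*\sqrt d+\frac{a'}\lambda\,r^*\Big)\le\frac{CK^2a'B^2}{\varepsilon d}\le\frac{CB^8QN}d\le CB^{-12}.$$
The last step uses (20).

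Combining this with (22), (24) and (25) gives $\Delta_K\ge4B-o(1)$. This proves (18), and hence the theorem. ∎

## References

- J. Altschuler and S. Chewi (2024). Faster high-accuracy log-concave sampling via algorithmic warm starts. *J. ACM* 71.
- M. Arnaudon, A. Thalmaier and F.-Y. Wang (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130.
- N. Bou-Rabee (2026a). Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781.
- N. Bou-Rabee (2026b). Breaking resonance: Square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.
- N. Bou-Rabee and A. Eberle (2023). Mixing time guarantees for unadjusted Hamiltonian Monte Carlo. *Bernoulli* 29.
- N. Bou-Rabee, A. Eberle and R. Zimmer (2020). Coupling and convergence for Hamiltonian Monte Carlo. *Ann. Appl. Probab.* 30.
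- N. Bou-Rabee and M. Marsden (2025). Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. *Ann. Appl. Probab.* 35.
- N. Bou-Rabee and S. Oberdörster (2024). Mixing of Metropolis-adjusted Markov chains via couplings: The high acceptance regime. arXiv:2308.04634.
- F. Chen, S. Chewi, J. Lu and M. S. Zhang (2026). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler, arXiv:2609.06905; Smoothed Picard Hamiltonian Monte Carlo, arXiv:2609.06906.
- Y. Chen, R. Dwivedi, M. J. Wainwright and B. Yu (2020). Fast mixing of Metropolized Hamiltonian Monte Carlo: Benefits of multi-step gradients. *JMLR* 21. arXiv:1905.12247.
- Y. Chen, K. Gatmiry and M. Jiang (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.
- S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*.
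- S. Duane, A. Kennedy, B. Pendleton and D. Roweth (1987). Hybrid Monte Carlo. *Phys. Lett. B* 195.
- S. Goel, R. Montenegro and P. Tetali (2006). Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11.
- L. Grafakos (2014). *Modern Fourier Analysis*, 3rd edition. Springer.
- D. Krieg and E. Novak (2017). A universal algorithm for multivariate integration. *Found. Comput. Math.* 17.
- Y. T. Lee, R. Shen and K. Tian (2020). Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. arXiv:2002.04121.
- Y. T. Lee, R. Shen and K. Tian (2021a). Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.
- Y. T. Lee, R. Shen and K. Tian (2021b). Structured logconcave sampling with a restricted Gaussian oracle. arXiv:2010.03106.
- L. Lovász and R. Kannan (1999). Faster mixing via average conductance. *STOC*.
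- L. Lovász and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.
- S. Mitra, V. Srinivasan, X. Wang and A. Wibisono (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
- R. Neal (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*.
- J. Negrea (2022). *Approximations and Scaling Limits of Markov Chains with Applications to MCMC and Approximate Inference*. PhD thesis, University of Toronto.
- S. Oberdörster (2026). High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- M. Ullrich (2017). A Monte Carlo method for integration of multivariate smooth functions. *SIAM J. Numer. Anal.* 55.
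- C. Villani (2003). *Topics in Optimal Transportation*. AMS.
- F.-Y. Wang (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109.
- K. Wu, S. Schmidler and Y. Chen (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR* 23.
- M. S. Zhang, J. Altschuler and S. Chewi (2026). Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.
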